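# Noise Reveals Pattern Change to Norm-Based Monitors: A Sharp Trade-off Between Monitors and Record Length

Claude

*Autonomous unpublished manuscript*

## Abstract

An environmental field in $\mathbb R^n$ is often summarised by a few energies, such as its norm and its projections on fixed dictionaries. Without noise, any $n-2$ energies confuse two orthogonal patterns. We show that noise in the field removes this obstruction, and we determine the cost in observations. We study a rank-one pattern under unknown time-varying forcing, in independent isotropic Gaussian noise of known variance and of energy comparable to the signal's. Fix $\beta>0$ and allow $m\ge n^\beta$ quadratic monitors that never change during the record. Up to polylogarithmic factors, the optimal record length for estimating the pattern is
$$\Lambda(n,m)=\prod_{\ell\ge1}\max\{1,\;n/m^\ell\}.$$
The upper bound uses a tree of dictionaries with one random orientation. The lower bound covers every quadratic design and every estimator, provided that the monitors have Gaussian read-out error, which may be as small as any inverse power of $n$. In the same setting, fixed monitors can distinguish stronger forcing from drift, sustained excursions and hopping with a polynomial record if and only if $m=n^{\Omega(1)}$.

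## 1 Introduction

A rise in the energy of a field can come from stronger forcing of a fixed pattern or from motion of the pattern. Anonymous (2026) shows that the field norm and one fixed-dictionary residual cannot tell these readings apart, even under rotationally invariant noise. That paper then turns to statistics of the full field. We ask what energies themselves can reveal: how many are needed, and for how long must they be recorded?

Without noise, an energy supplies one equation for a fixed pattern, however long the record. With noise it supplies more. A quadratic monitor multiplies the noise by the signal, so the joint fluctuations of $m$ monitors can encode far more than $m$ coordinates. Table 1 gives the resulting trade-off.

**Table 1:** Optimal record length for pattern estimation in the model of §2, up to polylogarithmic factors. Read-out error is inverse polynomial, and the design may be drawn at random once.

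| Number of monitors | Record length |
|---|---|
| $n^{1/2}\le m\le n$ | $n/m$ |
| $n^{1/3}\le m\le n^{1/2}$ | $n^2/m^3$ |
| $n^{1/4}\le m\le n^{1/3}$ | $n^3/m^6$ |
| $m=n^{1/j}$, $j$ fixed | $n^{(j-1)/2}$ |
| $m=n^{o(1)}$ | superpolynomial |

**Related work.** Recovering a vector from energies is phase retrieval, which requires a number of measurements linear in $n$ (Balan et al., 2006; Edidin, 2017). Quadratic covariance sketching also uses at least order $n$ measurements for an unstructured rank-one signal (Chen et al., 2015). Very few measurements per observation suffice if the sketch is redrawn each time (Azizyan et al., 2018). Our monitors stay fixed.

Fluctuations are known to increase resolution in array processing (Pal & Vaidyanathan, 2012), microscopy (Dertinger et al., 2009) and ghost imaging (Erkmen & Shapiro, 2010). Our design combines that principle with polarisation along graph edges (Alexeev et al., 2014). Moment matching governs sample complexity in multi-reference alignment (Bandeira et al., 2020), where the observation model is prescribed rather than optimised.

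Our lower bound uses Gaussian integration by parts (Nualart, 2006) and a variant of the van Trees argument (Gill & Levit, 1995). Its regularisation steps are in the spirit of decompositions of Gaussian polynomials (Kane, 2017; De & Servedio, 2014) and of measures (Eldan, 2020).

**Research gap.** To our knowledge, no earlier result determines what $m\ll n$ fixed quadratic monitors can learn about an unstructured pattern. Counting moments does not settle this, because a design can amplify high-order cumulants by routing them through small subspaces.

**Our contributions.** All results concern the model of §2.

1. We prove that no quadratic design with read-out error beats $\Lambda$ by more than a polylogarithmic factor (§3).
2. We show that two monitors identify a constant signal from its law in every dimension (§4).
3. We attain $\Lambda$ with dictionary energies under unknown forcing, and characterise when a polynomial record detects pattern change (§5).

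## 2 Problem formulation: patterns seen through energies

**Generative model and monitors.** The field is
$$x_t=\alpha_tu_t+\varepsilon_t,\qquad |u_t|=1,\qquad \varepsilon_t\overset{\rm iid}{\sim}N(0,I_n),\qquad t=1,\dots,T.$$
The pattern is the line $S_t=\operatorname{span}(u_t)$, and $d_{\rm Gr}$ is the angle between lines. The forcing is an unknown deterministic sequence with $\sqrt n/2\le|\alpha_t|\le2\sqrt n$. *Stronger forcing* means that $S_t$ is constant.

**Definition 1 (Norm-based design).** A design consists of symmetric matrices $A_1,\dots,A_m$ with $\|A_i\|_F\le1$. The observer knows the design and sees only
$$y_{t,i}=x_t^\top A_ix_t+\tau\xi_{t,i}.$$
Here the $\xi_{t,i}$ are independent standard Gaussians, and $\tau\in[0,1]$ is a known read-out error. A *dictionary design* has $A_i=P_i/\|P_i\|_F$ for orthogonal projectors $P_i$.

The field norm and fixed-dictionary residuals are dictionary monitors. The *balanced risk* of a test is the average of its two error probabilities.

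**Definition 2 (Path class).** The class $\Pi(L,\delta)$ contains the paths whose even-time and odd-time subsequences each have length at most $L$, and which satisfy
$$\min_S\frac1T\sum_td_{\rm Gr}(S_t,S)\ge\delta .$$

For suitable $L$ and $\delta$, this class includes steady drift, equal hopping, and leave-and-return paths whose excursion occupies a fixed fraction of the record.

Throughout, $\beta\in(0,1]$ is fixed, $m\ge n^\beta$, and $n$ is sufficiently large in terms of $\beta$. Constants $c,C>0$ depend only on $\beta$.

## 3 Impossibility for arbitrary norm-based monitors

**Theorem 1 (No design beats $\Lambda$).** *Let $0<\tau\le1$ and $\lambda=\log(n/\tau)$. Every design has the following properties.*

*(i) Estimation. Let $x_t=s+\varepsilon_t$ with $s\sim N(0,I_n)$. If $T\le\Lambda/\lambda^C$, every unit-vector estimator satisfies*
$$\mathbb E\,|\langle\hat u,s/|s|\rangle|\le C(\log n)^{-1/2}.$$

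*(ii) Matched pairs. There are signals $s,s'$ of equal admissible norm, whose lines are at angle at least $\pi/4$, with the following property. If $T\le\Lambda/(n\lambda^C)$, every test between the constant signal $s$ and any given schedule in $\{s,s'\}^T$ has balanced risk at least $\frac12-(\log n)^{-1/2}$.*

The signal in (i) has admissible norm with probability $1-e^{-cn}$. Its law does not depend on the design, so (i) is also a minimax bound for randomised designs.

The product in $\Lambda$ arises as follows. Each integration by parts multiplies a perturbation of the signal by another monitor matrix. After $\ell-1$ steps there are $m^{\ell-1}$ products. We can keep all of them orthogonal to the roughly $n/m^{\ell-1}$ most sensitive directions. Total sensitivity is about $m$, so step $\ell$ contributes a factor of about $m^\ell/n$. The main difficulty is to carry this out for degenerate designs while paying only for $\log(1/\tau)$.

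## 4 Theoretical identifiability via noise

**Proposition 1 (Two monitors identify the signal).** *Let the signal $s$ be constant.*

*(i) Without field noise, any $m\le n-2$ quadratic monitors agree on two orthogonal signals of equal norm.*

*(ii) With field noise, there are two quadratic monitors whose joint law determines every $s\in\mathbb R^n$ up to sign.*

By Theorem 1, two monitors with inverse-polynomial read-out error need a superpolynomial record. The next construction uses additional monitors efficiently.

**Construction 1 (Dictionary trees).** Let $b=\lfloor cm\rfloor$, and let $d$ be the least integer with $b^d\ge n$. Split an orthonormal basis into two sets, each of size at least $n/3$.

Arrange each set as a rooted tree. Level $d-\ell$ has $\lceil n/b^\ell\rceil$ vertices for $1\le\ell\le d$, and the remaining vertices form level $d$. Each parent has at most $b$ children, joined to it by edges of distinct colours in $\{1,\dots,b\}$. Join the two roots by one more edge. The edges now form $2d+1$ consecutive layers.

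For each layer $\ell$ and colour $i$, record
$$Y_{\ell,i}=\omega_\ell\sum_{pq\text{ in layer }\ell,\text{ colour }i}x_px_q .$$
Here $\omega_\ell^{-2}$ is the size of the parent level, and $\omega_\ell=1$ on the joining edge. Also record the field norm and the energy in the first tree.

The edges in each sum form a matching. Hence $Y_{\ell,i}=\frac{\omega_\ell}2(|P_+x|^2-|P_-x|^2)$, where $P_\pm$ projects onto the span of the vectors $e_p\pm e_q$. The construction is therefore a dictionary design, and the $Y_{\ell,i}$ have independent read-out errors of variance at most one. Since $d\le\lceil2/\beta\rceil$, a small enough $c$ leaves room for four copies within $m$ monitors.

Take a path that crosses consecutive layers and contains a root. The joint cumulant of the monitors along it is a known multiple of the product of the signal values at its two ends (App. A.5). The noise at the intermediate vertices carries this correlation.

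## 5 Pattern estimation and decision

**Theorem 2 (Dictionary energies attain $\Lambda$).** *Let $\tau\in[0,1]$ and $S_t\equiv S$. The following bounds hold uniformly over $S$ and all admissible forcing sequences.*

*(i) Construction 1, in a Haar-random basis drawn once, admits an estimator with*
$$\mathbb E\,d_{\rm Gr}(\hat S,S)^2\le C\,(\Lambda/T+1/n)^{1/3}.$$
*The expectation includes the basis.*

*(ii) A deterministic dictionary design with at most $m$ monitors admits an estimator with*
$$\mathbb E\,d_{\rm Gr}(\hat S,S)\le n^{C_0/\beta}/\sqrt T,$$
*where $C_0$ is an absolute constant.*

Let $\tau$ be inverse polynomial and $m=\lceil n^\beta\rceil$. Theorems 1(i) and 2(i) place the transition from vanishing correlation to consistent recovery at
$$T=n^{\Phi(\beta)+o(1)},\qquad \Phi(\beta)=\sum_{\ell\ge1}(1-\ell\beta)_+ .$$
Part (ii) also covers patterns chosen with knowledge of the design. It gives the following decision rule.

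**Corollary 1 (When energies separate the two readings).** *Fix $L>0$ and $0<\delta\le1/4$. Let $\tau=n^{-a}$ for a fixed $a\ge0$. Consider testing stronger forcing against $\Pi(L,\delta)$ with a deterministic design.*

*(i) If $m\ge n^\beta$ and $T\ge n^{C_1/\beta}$, some dictionary design and test have uniformly vanishing errors. Here $C_1$ is absolute.*

*(ii) If $m=n^{o(1)}$ and $2\le T\le n^{O(1)}$, every design and test have worst-case balanced risk at least $\frac12-o(1)$.*

## 6 Discussion and Conclusion

In a noisy field, energies can determine a pattern even when their means cannot. Any fixed positive power of the dimension is enough monitors for a polynomial record, and $\Lambda$ gives the optimal record length for estimation. General quadratic forms improve on dictionary energies by at most a polylogarithmic factor.

**Limitations and outlook.** We treat rank one, known isotropic Gaussian noise, and comparable signal and noise energies. The lower bounds need $\tau>0$. The exact exponent concerns estimation with a design drawn independently of the pattern. For uniform estimation and testing with a deterministic design, we show only that the exponent has order $1/\beta$ as $\beta\to0$. Those exact exponents, higher rank and dependent noise remain open.

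## A Detailed proofs

**Proof map.** App. A.1 proves two Gaussian lemmas. App. A.2 uses them to decompose the score of an arbitrary design, and App. A.3 deduces Theorem 1. Apps. A.4–A.6 prove Proposition 1, Theorem 2 and Corollary 1.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. For matrices $C_i$, put $C(\theta)=\sum_i\theta_iC_i$.

For a standard Gaussian vector $g$, let $\partial_a^*=g_a-\partial_a$ and $\operatorname{div}^*U=\sum_a\partial_a^*U_a$. We use the standard facts (Nualart, 2006, Ch. 1)
$$\mathbb E[h\operatorname{div}^*U]=\mathbb E[U\cdot\nabla h],\qquad \|\operatorname{div}^*U\|_2^2\le\|U\|_2^2+\mathbb E\|\nabla U\|_F^2. \tag{1}$$
For polynomials of degree at most $D$, the Hermite expansion then gives
$$\|\nabla F\|_2^2\le D\|F\|_2^2,\qquad \|\operatorname{div}^*U\|_2\le\sqrt{D+1}\,\|U\|_2. \tag{2}$$

### A.1 Shared lemmas

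**Lemma 1 (Nearly constant Gram matrices).** *Let $g\sim N(0,I_d)$. Let $J$ have columns $b_i+C_ig$, $i\le N$, where $b_i\in\mathbb R^d\oplus\mathbb R^{d'}$ and the $C_i$ are symmetric operators on the first summand. Put $b=[b_1,\dots,b_N]$ and $\Gamma=J^\top J$. Suppose that $\eta\le1$ and*
$$\mathbb E\Gamma\preceq2I,\qquad\sum_iC_i^2\preceq\eta I,\qquad\|b^\top C(\theta)\|_F^2\le2\eta|\theta|^2\quad\text{for all }\theta.$$
*Let $F$ be an $\mathbb R^N$-valued polynomial of degree at most $D$ in $g$ and any further independent standard Gaussians. Then*
$$\|(\Gamma-\mathbb E\Gamma)F\|_2\le12\sqrt\eta\,(D+2)\|F\|_2 .$$

*Proof.* Write $J=b+\sum_ag_aJ_a$ and $B_a=b^\top J_a+J_a^\top b$. As operators on polynomials,
$$\Gamma-\mathbb E\Gamma=\sum_aB_a(\partial_a^*+\partial_a)+\sum_{a,e}J_a^\top J_e\big(\partial_a^*\partial_e^*+\partial_a\partial_e+\partial_a^*\partial_e+\partial_e^*\partial_a\big).$$
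The first hypothesis says that $|b\theta|^2+\|C(\theta)\|_F^2\le2|\theta|^2$. Also $\sum_a|J_a^\top v|^2=\sum_i|C_iv|^2\le\eta|v|^2$. Consequently
$$\sum_a|B_a\theta|^2\le8\eta|\theta|^2,\qquad\sum_{a,e}|J_a^\top J_e\theta|^2\le2\eta|\theta|^2 .$$
By (2), the $\partial^*$ term has norm at most $\sqrt{8\eta(D+1)}$, and the $\partial^*\partial^*$ term has norm at most $\sqrt{2\eta}(D+2)$. The $\partial$ and $\partial\partial$ terms are their adjoints and obey the same bounds.

Pair the mixed terms with a polynomial $F'$ of degree at most $D$. The result is
$$\mathbb E\Big\langle\sum_iC_i\nabla F_i',\sum_lC_l\nabla F_l\Big\rangle+\mathbb E\sum_{i,l}\langle C_i\nabla F_l,C_l\nabla F_i'\rangle .$$
Each term has absolute value at most $\eta\|\nabla F\|_2\|\nabla F'\|_2\le\eta D\|F\|_2\|F'\|_2$. Adding the bounds proves the lemma. ∎

The next lemma lets us integrate by parts while almost preserving $N$ given quadratic polynomials. The loss is equivalent to about $N$ dimensions.

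**Lemma 2 (Integration along level sets).** *Let $g\sim N(0,I_d)$. Let $Q=(Q_1,\dots,Q_N)$ be polynomials of degree at most two in $g$, whose coefficients may depend on an independent variable $\omega$. Suppose that $\lambda\ge1$ and $N+\mathbb E\|\nabla Q\|_F^2\le e^\lambda$. There are a symmetric contraction $P(g,\omega)$ and a vector $r(g,\omega)$ such that*
$$\mathbb E[(g-r)h(g)\mid\omega]=\mathbb E[P\nabla h(g)\mid\omega] \tag{3}$$
*for every smooth $h$ with polynomially bounded gradient, and*
$$\mathbb E\|P\nabla Q\|_F^2\le4N,\qquad\mathbb E|r|^2\le CN\lambda^3,\qquad|r|\le2|g|+C\lambda\sqrt{dN}.$$

*Proof.* Put $M=\lceil3\lambda\rceil$, and define $\eta$ by $12\sqrt\eta(2M+2)=1/4$.

*Step 1: reveal the sensitive directions.* Reveal $\omega$, and then orthogonal coordinates of $g$ one at a time. After $k$ steps, let $\Pi_k$ project onto the unrevealed space, let $\mathbb E_k$ denote conditional expectation, and set
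$$G_k=I+\mathbb E_k[\nabla Q^\top\Pi_k\nabla Q].$$
If some unrevealed unit direction $v$ has $\mathbb E_k|G_k^{-1/2}\nabla Q^\top v|^2>\eta$, reveal $v\cdot g$. Otherwise stop.

At each step, $\mathbb E_kG_{k+1}=G_k-\mathbb E_k[\nabla Q^\top vv^\top\nabla Q]$. Concavity of $\log\det$ gives
$$\mathbb E_k\log\det G_{k+1}\le\log\det G_k-\eta .$$
Since $G_k\succeq I$ and $\mathbb E\log\det G_0\le N\lambda$, the stopping time $\kappa\le d$ satisfies $\mathbb E\kappa\le N\lambda/\eta$. Write $\Pi$ and $G$ for the final values. The trace of $G_k$ is a supermartingale, so $\mathbb E\operatorname{tr}G\le e^\lambda$.

*Step 2: construct $P$.* Condition on the revealed history. Then $\Pi g$ is standard Gaussian on the range of $\Pi$. Set
$$J=\begin{pmatrix}\Pi\nabla Q\\ I_N\end{pmatrix}G^{-1/2}.$$
This matrix has the form in Lemma 1, with $\mathbb E_\kappa\Gamma=I$. The stopping rule says that $|b^\top v|^2+\sum_i|C_iv|^2\le\eta|v|^2$ for unrevealed $v$, which implies the other two hypotheses.

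Applying Lemma 1 repeatedly gives $\mathbb E_\kappa\|(I-\Gamma)^M\|_F^2\le N16^{-M}$. Hence $\Gamma\succeq I/2$ except with conditional probability $N4^{-M}$.

Let $\mathcal P=(I+JJ^\top)^{-M}$. Let $P$ be its block on the range of $\Pi$, extended by zero. We have $\mathcal PJ=J(I+\Gamma)^{-M}$. Its squared norm is always at most one, and is at most $(2/3)^{2M-1}$ when $\Gamma\succeq I/2$. Thus
$$\mathbb E\|\mathcal PJG^{1/2}\|_F^2\le e^\lambda\big((2/3)^{2M-1}+N4^{-M}\big)\le1 .$$
The upper block of $\mathcal PJG^{1/2}$ equals $P\nabla Q$ plus a contraction with $N$ columns. Therefore $\mathbb E\|P\nabla Q\|_F^2\le4N$.

*Step 3: bound the remainder.* Put $r=g-\operatorname{div}^*P$, taking divergences columnwise in the unrevealed variables. Then (3) follows from (1), and
$$r=(I-\Pi)g+\operatorname{div}^*(\Pi-P).$$
The first term has mean square $\mathbb E\kappa$, by Wald's identity. The matrix $\Pi-P$ is a contraction of rank at most $N$.

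Since $\|J^\top(I+JJ^\top)^{-k}\|\le1/2$ for $k\ge1$, differentiating $\mathcal P$ gives $\|\partial_aP\|_F\le M\|\partial_aJ\|_F$. Hence $\sum_a\|\partial_aP\|_F^2\le M^2N$. Now (1) yields $\mathbb E|r|^2\le CN\lambda^3$. Finally, $|r|\le2|g|+\sum_a\|\partial_aP\|_F$ gives the pointwise bound. ∎

### A.2 The score of an arbitrary design

Let $s$ and $\varepsilon$ be independent $N(0,I_n)$ vectors, let $x=s+\varepsilon$, and put $\lambda=\log(n/\tau)$. Since $\Lambda\le n^{1/\beta}$, we may assume that $m\le n$ and $\lambda\le n^{1/\beta}$. Otherwise Theorem 1 is vacuous.

**Lemma 3 (Score decomposition).** *There exist*

- *an observation $Y$, generated from $x$ and independent noise, that determines $y$;*
- *a deterministic subspace $W$ of codimension at most $Cn/\lambda$;*
- *deterministic symmetric matrices $\bar C_w$, at most $Cn/\lambda^4$ in number, with $\|\bar C_w\|_F\le1$;*

*such that*
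$$P_W\,\mathbb E[\varepsilon\mid s,Y]=\sum_wh_w\,P_W\bar C_ws+\rho . \tag{4}$$
*Here $h_w$ and $\rho$ are functions of $(s,Y)$, are centred given $s$, and satisfy*
$$\|h_w\|_2\le\lambda^C,\qquad\mathbb E|\rho|^2\le n\lambda^C/\Lambda .$$

*Proof.* First suppose that $m^2\lambda^4>n$, so that $\Lambda\le\lambda^Cn/m$. Apply Lemma 2 with $g=\varepsilon$, $\omega=s$ and $Q_i=x^\top A_ix/\tau$. A further integration by parts in $\xi$ gives
$$\mathbb E[\varepsilon\mid s,y]=\mathbb E[r+P\nabla Q\,\xi\mid s,y].$$
This has mean square at most $Cm\lambda^3$. Take $Y=y$, $W=\mathbb R^n$ and an empty sum in (4).

Otherwise, let $j\ge2$ be the largest integer with $m^j\lambda^4\le n$. Then $j\le1/\beta$ and
$$\prod_{\ell=1}^j\frac{m^\ell}n\le\frac{\lambda^C}\Lambda. \tag{5}$$
Put $M=\lceil3\lambda\rceil$ and $D=(2M+1)j+1$. Define $\eta\asymp\lambda^{-2}$ by $12\sqrt\eta(D+2)=1/4$.

*Step 1: remove low-rank directions.* For a subspace $V$, define a positive matrix $G$ by
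$$\theta^\top G\theta=\|P_VA(\theta)\|_F^2+(\tau/4)^2|\theta|^2 .$$
Start with $V=\mathbb R^n$. While some $\theta$ and some unit $v\in V$ satisfy $|A(\theta)v|^2>(\eta/m)\,\theta^\top G\theta$, replace $V$ by $V\cap v^\perp$.

Each replacement multiplies $\det G$ by at most $1-\eta/m$. Throughout, $(\tau/4)^{2m}\le\det G\le2^m$. The process therefore stops with $E=V^\perp$ of dimension at most $Cm^2\lambda^3$. Below, subscripts $E$ and $V$ denote projections.

*Step 2: split the observations.* Put $A_i'=A_i-P_EA_iP_E$. Represent the read-out noise as $\tau(\xi+\xi')/\sqrt2$, with independent standard Gaussian vectors $\xi,\xi'$. Give the observer both
$$x^\top A_i'x+\tau\xi_i/\sqrt2\qquad\text{and}\qquad x_E^\top A_ix_E+\tau\xi_i'/\sqrt2 .$$
After invertible linear changes, this observation is $Y=(z,z')$, where
$$z_i=\tfrac12x^\top C_ix+(R\xi)_i,\qquad z'=Q(x_E)+\xi'.$$
Here $C(\theta)=A'(G^{-1/2}\theta)/\sqrt2$, $R=(\tau/4)G^{-1/2}$ and $Q_i=\sqrt2\,x_E^\top A_ix_E/\tau$. By construction,
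$$2\|P_VC(\theta)\|_F^2+|R\theta|^2=|\theta|^2,\qquad 2\|P_VC(\theta)\|^2\le\frac\eta m|\theta|^2. \tag{6}$$
Moreover, $\|C(\theta)\|_F\le|\theta|$ and $\|R^{-1}\|\le4\sqrt{m+1}/\tau\le2^M$.

*Step 3: remove derivatives at polylogarithmic cost.* Let $\mathcal G=\sigma(s_E,\varepsilon_E,\xi')$. The gradient matrix $J$ of $z$ in the variables $(\varepsilon_V,\xi)$ has columns $(P_VC_ix,Re_i)$. Put $\Gamma=J^\top J$ and
$$\Omega=\{\|\mathbb E[\Gamma\mid\mathcal G]-I\|\le1/4\}.$$
For unit $\theta$, the quantity $\theta^\top(\mathbb E[\Gamma\mid\mathcal G]-I)\theta$ is $|P_VC(\theta)x_E|^2$ minus its mean. By (6), this is a centred weighted sum of $\chi_1^2$ variables. The weights sum to at most one and are each at most $\eta/m$. Bernstein's inequality and a $1/4$-net give
$$\Pr(\Omega^c)\le2\cdot9^me^{-cm/\eta}\le e^{-c\lambda^2}.$$

Condition on $\mathcal G$, in the event $\Omega$. Lemma 1 applies with Gaussian vector $x_V/\sqrt2$ and matrices $\sqrt2P_VC_iP_V$. Its last two hypotheses follow from (6) and $\|b\|_F^2\le2m$. So for polynomials $F$ of degree at most $D$ in $(s_V,\varepsilon_V,\xi)$, the conditional norms satisfy
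$$\|(I-\Gamma)F\|_2\le\tfrac12\|F\|_2,\qquad\|JF\|_2^2\le\tfrac32\|F\|_2^2 .$$
If $\deg F\le D-2M$, define
$$U=J\sum_{k<M}(I-\Gamma)^kF+\big(0,\;R^{-1}(I-\Gamma)^MF\big).$$
Then $J^\top U=F$ exactly, and $\|U\|_2\le4\|F\|_2$.

Let $f(z,z')$ be smooth and bounded, with bounded derivatives. Since $z'$ does not depend on $(\varepsilon_V,\xi)$, (1) lets us replace $F\cdot\nabla_zf$ by $f\operatorname{div}^*U$ under expectation given $(s,\mathcal G)$. The degree rises by at most $2M+1$. By (2), the norm rises by a factor of at most $4\sqrt{D+1}$. On $\Omega^c$ we use $U=(0,R^{-1}F)$ instead.

Now let $F$ be a tensor of order $k\le j$ whose entries have degree at most one and $\mathcal G$-measurable coefficients. Treating one index at a time produces a scalar $\mathcal DF$ with
$$\mathbb E[\langle F,\nabla_z^kf\rangle\mid s]=\mathbb E[f\,\mathcal DF\mid s],\qquad
\|\mathcal DF\|_2^2\le\lambda^C\|F\|_2^2+e^{C\lambda-c\lambda^2}(\mathbb E|F|^4)^{1/2}. \tag{7}$$
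All tensors below have $\mathbb E|F|^4\le e^{C\lambda}$, so the last term is at most $1/\Lambda$.

*Step 4: expand the score.* In this step, expectations are conditional on $s$, and $\partial_i=\partial/\partial z_i$. For $u\in V$, ordinary integration by parts gives
$$\mathbb E[(u\cdot\varepsilon)f]=\sum_i(C_iu\cdot s)\,\mathbb E\partial_if+\sum_i\mathbb E[(C_iu\cdot\varepsilon)\partial_if]. \tag{8}$$
For general $u$, apply Lemma 2 to $Q$ with $g=\varepsilon_E$ and $\omega=s_E$. Set $\hat P=P\oplus I_V$ and $\hat r=r+P\nabla Q\,\xi'$. Both are $\mathcal G$-measurable, and the unconditional mean square of $\hat r$ is at most $Cm\lambda^3$. Equation (3) and integration by parts in $(\varepsilon_V,\xi')$ give
$$\mathbb E[(u\cdot\varepsilon)f]=\mathbb E[(u\cdot\hat r)f]+\sum_i\mathbb E[(u\cdot\hat PC_ix)\partial_if]. \tag{9}$$

For a word $w$ in $\{1,\dots,m\}$, let $C_w$ and $\partial_w$ denote the corresponding products, with $C_\varnothing=I$. Suppose that $C_wv\in V$ whenever $|w|\le j-2$. Apply (8) $j-1$ times and then (9):
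$$\begin{aligned}\mathbb E[(v\cdot\varepsilon)f]={}&\sum_{1\le|w|<j}(C_wv\cdot s)\,\mathbb E\partial_wf\\&+\sum_{|w|=j-1}\mathbb E\Big[(C_wv\cdot\hat r)\,\partial_wf+\sum_i(C_wv\cdot\hat PC_ix)\,\partial_i\partial_wf\Big].\end{aligned} \tag{10}$$
Derivatives commute. In the first sum we may therefore replace $C_w$ by its average $\bar C_w$ over all orderings of $w$. This matrix is symmetric, with Frobenius norm at most one. There are at most $jm^{j-1}\le Cn/\lambda^4$ such words.

*Step 5: choose $W$.* With unconditional expectations, let
$$\Sigma=\sum_iC_i^2+\mathbb E\,\hat r\hat r^\top+\sum_i\mathbb E(\hat PC_ix)(\hat PC_ix)^\top .$$
Then $\operatorname{tr}\Sigma\le Cm\lambda^3$. Let $H_\ell$ be the span of its eigenvectors with eigenvalue above $\gamma_\ell=\lambda^4m^\ell/n$. Thus $\dim H_\ell\le Cn/(\lambda m^{\ell-1})$. Define
$$W=\{v:\ C_wv\in V\text{ for }|w|\le j-2,\quad C_wv\perp H_{|w|+1}\text{ for }|w|\le j-1\}.$$
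Counting linear constraints gives $\operatorname{codim}W\le Cm^j\lambda^3+Cn/\lambda\le Cn/\lambda$.

For $v\in W$ and $1\le\ell\le j$,
$$\sum_{|w|=\ell}|C_wv|^2\le\sum_{|w|=\ell-1}\langle C_wv,\Sigma C_wv\rangle\le\gamma_\ell\sum_{|w|=\ell-1}|C_wv|^2 .$$
For unit $v\in W$, the two coefficient tensors in the second line of (10) therefore have total mean square at most
$$\sum_{|w|=j-1}\langle C_wv,\Sigma C_wv\rangle\le\gamma_1\cdots\gamma_j\le\lambda^C/\Lambda,$$
by (5).

Put $h_w=\mathbb E[\mathcal De_w\mid s,Y]$, where $e_w$ is the coordinate tensor, and define $\rho$ by (4). Equations (7) and (10) give $\|h_w\|_2\le\lambda^C$ and $\mathbb E(v\cdot\rho)^2\le\lambda^C/\Lambda$. Sum the latter bound over an orthonormal basis of $W$. Finally, taking $f=1$ in (7) shows that $h_w$ is centred given $s$, and hence so is $\rho$. ∎

### A.3 Impossibility (Theorem 1)

**Part (i).** The monitors cannot see the sign of $s$, so we first supply it approximately. Give the observer $Y_0=\zeta s+g_0$, where $\zeta=n^{-1/4}$ and $g_0\sim N(0,I_n)$ is independent. Put $\tilde u=\operatorname{sign}(\hat u\cdot Y_0)\,\hat u$. Since $2a\Pr\{N(0,1)>\zeta a\}\le1/\zeta$ for $a\ge0$,
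$$\mathbb E|\hat u\cdot s|\le\mathbb E[\tilde u\cdot s]+n^{1/4}. \tag{11}$$

Let $Y_t$ be the observations of Lemma 3, and let $\psi(s)=\mathbb E[\tilde u\mid s]$. Differentiating the Gaussian densities gives
$$\nabla\psi_a(s)=\mathbb E[\tilde u_a\mathcal S\mid s],\qquad\mathcal S=\zeta g_0+\sum_t\mathbb E[\varepsilon_t\mid s,Y_t].$$

Apply Lemma 2 with $g=P_Ws$ and $\omega=P_{W^\perp}s$ to the $N\le Cn/\lambda^4$ polynomials $Q_w=\frac12n^Bs^\top\bar C_ws$. Here $B=B(\beta)$ is a large constant. If $N=0$, take $P=P_W$ and $r=0$. Equations (3) and (4) yield
$$\begin{aligned}\mathbb E[(P_Ws-r)\cdot\tilde u]&=\mathbb E[\tilde u\cdot P\mathcal S]\\&\le\zeta\sqrt n+n^{-B}\,\mathbb E\Big|P\nabla Q\sum_th_t\Big|+\mathbb E\Big|\sum_t\rho_t\Big| ,\end{aligned}$$
where $h_t$ is the vector $(h_w)$ at time $t$.

By Cauchy–Schwarz, the middle term is at most $2n^{-B}NT\lambda^C$. This is at most one for large $B$. The $\rho_t$ are independent and centred given $s$, so the last term is at most $(Tn\lambda^C/\Lambda)^{1/2}$. Also $\mathbb E|r|^2+\mathbb E|P_{W^\perp}s|^2\le Cn/\lambda$. Together with (11), these bounds give
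$$\frac{\mathbb E|\hat u\cdot s|}{\sqrt n}\le C\lambda^{-1/2}+3n^{-1/4}+\Big(\frac{T\lambda^C}\Lambda\Big)^{1/2}.$$
Since $|s|\ge\sqrt n/2$ with probability $1-e^{-cn}$, part (i) follows.

**Part (ii).** Add the field norm to the design, which changes $\Lambda$ by a constant factor. Let $p_s$ be the density of one observation, and put $H^2(s,s')=1-\int\sqrt{p_sp_{s'}}$. Let $T_1=\lfloor\Lambda/\lambda^C\rfloor$, with the constant from (i). We may assume $T_1\ge n\lambda^2$, since otherwise (ii) is vacuous for a larger constant.

Take an $n^{-1-1/\beta}$-net of the shell $\sqrt n/2\le|s|\le2\sqrt n$, of size at most $e^{Cn\log n}$. Replacing a signal by its nearest net point changes the law of $T_1$ observations by $o(1)$ in total variation.

Under $s$, the likelihood of $s'$ is at least that of $s$ with probability at most $e^{-T_1H^2(s,s')}$. Suppose that every pair of net points at angle at least $\pi/4$ had $H^2\ge C'n\log n/T_1$, with $C'$ large. Maximum likelihood on the net would then have angular error at most $\pi/4+o(1)$ with probability tending to one. This contradicts (i). So some such pair has
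$$H^2(s,s')\le C'n\log n/T_1=o(1).$$

The norm monitor $e=|x|^2/\sqrt n+\tau\xi$ has bounded variance under both signals. Let $\Delta$ be the difference of its means. Cauchy–Schwarz applied to $\int(e-\mathbb E_se)(p_s-p_{s'})$ gives $|\Delta|\le CH(1+|\Delta|)$. Hence $\big||s|-|s'|\big|\le|\Delta|\le CH$.

Rescale $s'$ to have norm $|s|$. By the Hellinger bound for a Gaussian shift and data processing, this increases $H$ by at most a constant factor. The law of any schedule in $\{s,s'\}^T$ is then within total variation $\sqrt{2T}\,H$ of the law of the constant schedule. Enlarging the constant in the bound on $T$ proves (ii). ∎

### A.4 Identifiability (Proposition 1)

For (i), fix a unit vector $p$. Choose a unit vector $q$ orthogonal to $p,A_1p,\dots,A_mp$. The vectors $p+q$ and $p-q$ are orthogonal, have equal norm, and give equal monitor values.

For (ii), use multiples of $A=\operatorname{diag}(1,\dots,n)$ and the adjacency matrix $B$ of the path on $n$ vertices. For small $\theta$, the matrix $A+\theta B$ has distinct positive eigenvalues $\mu_a$, with unit eigenvectors $v_a$. After removing the known read-out noise, the law determines
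$$\log\mathbb Ee^{t\,x^\top(A+\theta B)x}=\sum_a\Big(-\tfrac12\log(1-2t\mu_a)+\frac{t\mu_a\langle s,v_a\rangle^2}{1-2t\mu_a}\Big)$$
for small $t$. It therefore determines $\langle s,v(\theta)\rangle^2$, where $v(\theta)$ is the analytic unit eigenvector with $v(0)=e_1$.

If $s$ and $s'$ give the same law, analyticity forces one of $s\pm s'$ to be orthogonal to every $v(\theta)$. Solving the tridiagonal eigenvector equation backwards gives
$$v(\theta)_a/v(\theta)_{a-1}=-\theta/(a-1)+O(\theta^2).$$
The coordinates of $v(\theta)$ thus vanish to distinct orders, so they are linearly independent functions. Hence $s'=\pm s$. ∎

### A.5 Estimation (Theorem 2)

Let $S=\operatorname{span}(u)$. Put $\bar u=\sqrt n\,u$, $a_t=\alpha_t^2/n$ and $\mu_r=T^{-1}\sum_ta_t^r$.

*Step 1: cumulants along a path.* Take a path from $v$ to $v'$ that crosses $k\le2d+1$ consecutive edge layers and contains a root. Write $Y_1,\dots,Y_k$ for the monitors of its edges, with matrices $B_1,\dots,B_k$ and weights $\omega_1,\dots,\omega_k$.

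For $x\sim N(s,I)$ and a set $I$ of $r$ indices, expanding the log moment generating function gives
$$\operatorname{cum}(Y_i:i\in I)=2^{r-1}\sum_\pi\Big(s^\top B_{\pi_1}\cdots B_{\pi_r}s+\tfrac1r\operatorname{tr}B_{\pi_1}\cdots B_{\pi_r}\Big).$$
The sum is over orderings of $I$. Independent centred read-out errors contribute nothing.

We have $B_iB_l=0$ when $|i-l|>1$. So $I$ must be an interval, and only its monotone orderings survive. Their traces vanish, because they connect different vertex levels.

At time $t$, the cumulant of $Y_{p+1},\dots,Y_q$ is therefore $a_tK_{pq}$, where $K$ is a strictly upper triangular matrix indexed by $\{0,\dots,k\}$ that does not depend on the forcing. Going outwards from a root, the colours determine the path uniquely. The nonzero entries of $B_i$ equal $\omega_i/2$, so
$$K_{0k}=\omega_1\cdots\omega_k\,\bar u_v\bar u_{v'}. \tag{12}$$

*Step 2: eliminate the forcing.* Define the strictly upper triangular matrix
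$$\hat Z_{pq}=\frac1T\sum_t\prod_{p<i\le q}Y_{t,i},$$
and let $Z$ be its mean given the basis. In the moment–cumulant formula, only partitions into intervals survive. Hence
$$Z=\sum_{r=1}^k\mu_rK^r .$$
Since $K^{k+1}=0$ and $\mu_1\ge1/4$, power-series inversion gives $K=\sum_{r\le k}\nu_r(\mu)Z^r$. Each $\nu_r$ is a polynomial in $1/\mu_1,\mu_2,\dots,\mu_r$.

Let $e_t=|x_t|^2/n+\tau\xi_t/\sqrt n$ be the rescaled norm monitor. It has mean $a_t+1$, and its higher cumulants are affine in $a_t$ with bounded known coefficients. Thus $\mathbb Ee_t^r$ is a monic polynomial of degree $r$ in $a_t$. Triangular inversion gives polynomials $p_r$ with bounded coefficients such that $\mathbb Ep_r(e_t)=a_t^r$.

Let $\hat\mu_r$ be the average of $p_r(e_t)$, clipped to $[4^{-r},4^r]$. Set $\hat K=\sum_r\nu_r(\hat\mu)\hat Z^r$. Then
$$|\hat K_{0k}-K_{0k}|\le C(1+\|Z\|+\|\hat Z\|)^k\big(\|\hat Z-Z\|+|\hat\mu-\mu|\big).$$

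Suppose that every fixed moment of $Y_{t,i}/R$ is bounded, for some scale $R$. Given the basis, observations are independent across time. The Marcinkiewicz–Zygmund and Hölder inequalities give
$$\|\hat K_{0k}-K_{0k}\|_2\le CR^k/\sqrt T. \tag{13}$$
Indeed, for $R=1$ this follows from the preceding display. The general case follows because $\hat K_{0k}$ is homogeneous of degree $k$ in the edge monitors.

*Step 3: a random basis.* In a Haar-random basis, the coordinate vector of $x_t$ is rotationally invariant, and $\mathbb E|x_t|^{2p}\le C_pn^p$. The moments of a homogeneous quadratic form in $x_t$ are therefore at most constant multiples of its standard Gaussian moments. Each $B_i$ is traceless with $\|B_i\|_F\le1$, so (13) holds with $R=1$.

Fix a root $o$, and use the path from $o$ to each other vertex. Along each such path,
$$\prod_i\omega_i^{-2}\le\prod_{\ell=1}^d\lceil n/b^\ell\rceil\le C\Lambda .$$
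Equation (12) gives an estimate $\hat z$ of the vector $\bar u_o\bar u$, where we set $\hat z_o=0$. Since $\mathbb E\bar u_o^4\le3$,
$$\mathbb E|\hat z-\bar u_o\bar u|^2\le Cn\Lambda/T+3 .$$
Also $\Pr(|\bar u_o|\le\epsilon)\le C\epsilon$. For $\hat S=\operatorname{span}(\hat z)$, it follows that
$$\mathbb E\,d_{\rm Gr}(\hat S,S)^2\le C\epsilon+C\epsilon^{-2}(\Lambda/T+1/n).$$
Optimising $\epsilon$ proves (i).

*Step 4: a deterministic design.* In every basis, (13) holds with $R=n$. Let $V$ be the span of the first tree. The paths between the two trees estimate every entry of $P_Vuu^\top P_{V^\perp}$. The energy in $V$ has time-averaged mean $\dim V+n\mu_1|P_Vu|^2$. Thus we estimate
$$\Psi_V(u)=\big(P_Vuu^\top P_{V^\perp},\ |P_Vu|^2\big)$$
with root mean square error $n^{O(1/\beta)}/\sqrt T$, where the implied constant is absolute.

Let $h=\lfloor n/2\rfloor$. Identify each of the blocks formed by the first $2h$ and the last $2h$ coordinates with $\mathbb R^h\times\mathbb R^h$. In each block, take $V$ to be $\mathbb R^h\times\{0\}$ and also the diagonal. This gives four copies of Construction 1.

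For every unit $u$, one block $(p,q)$ has squared norm at least $1/2$. Either $|p|,|q|\ge1/4$, or both of $|p\pm q|/\sqrt2$ are at least $1/4$. So one of the four subspaces satisfies $|P_Vu|,|P_{V^\perp}u|\ge1/4$.

For that subspace, suppose that $u'$ is a unit vector with $|\Psi_V(u')-\Psi_V(u)|\le\epsilon$, where $\epsilon$ is small. The second entry determines both component norms to within $C\epsilon$. The first then determines both component directions to within $C\epsilon$, up to a common sign. Hence $\min_\pm|u'\pm u|\le C\epsilon$. Least-squares fitting of the four estimated values $\Psi_V$ over unit vectors proves (ii). ∎

### A.6 Decision rule (Corollary 1)

For (i), use the design of Theorem 2(ii). Put $T_0=\lceil n^{2+2C_0/\beta}\rceil$, and suppose that $T\ge T_0^3$. Draw $\lceil\log n\rceil$ starting times $t_i$ independently and uniformly from $\{1,\dots,T-2T_0\}$. For each, estimate a pattern from the $T_0$ observations at times $t_i,t_i+2,\dots$. Declare pattern change if two estimates differ by more than $\delta/4$.

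Under stronger forcing, each estimate has expected error at most $1/n$. Markov's inequality and a union bound show that the false-positive probability vanishes.

Under $\Pi(L,\delta)$, the expected path length within a sampled block is at most $4LT_0/T$. Freezing the pattern at $S_{t_i}$ therefore changes the law of that block, on average, by at most $C\sqrt{nT_0}\,LT_0/T=O(1/n)$ in total variation. The signs of the $u_t$ are irrelevant here, because the monitors are even. So with probability tending to one, every estimate is within $\delta/10$ of its $S_{t_i}$.

Given $t_1$, each other starting time satisfies $d_{\rm Gr}(S_{t_i},S_{t_1})\ge\delta/2$ with probability at least $\delta/\pi-o(1)$. At least one does so with probability tending to one, and the test then rejects.

For (ii), suppose that $T\le n^B$. Choose $\beta$ with $\Phi(\beta)>B+2$, and pad the design with zero matrices to size $\lceil n^\beta\rceil$. Equal hopping between the two signals of Theorem 1(ii) has constant even-time and odd-time subsequences. Its mean distance from any line is at least $\pi/12>\delta$, so it belongs to $\Pi(L,\delta)$. By that theorem, every test has balanced risk at least $\frac12-o(1)$ on this pair. ∎
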